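# When do ROC curves with a functional covariate admit honest confidence bands? A normal-factor dichotomy for linear models with Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for the ROC curve of a new subject are studied when the marker follows a functional linear model in each population. The covariate is Gaussian, has infinite rank and has the same law in both populations. The bands must keep their level for every slope and every error distribution. For continuous errors and vanishing contamination, it is shown that such bands can shrink if and only if neither error distribution has a normal convolution factor. In particular, they cannot shrink under the bi-normal model. A single procedure shrinks whenever this is possible. It is valid in finite samples, for any pilot estimator and under a known fraction $\varepsilon$ of arbitrary outliers. It bounds the prediction error of the pilot by the largest normal factor compatible with held-out residuals. Apart from the pilot's own error, this bound has order $(\varepsilon+1/n)^{1/a}$ for gamma errors of shape $a$ and $\varepsilon^{1/2}+n^{-1/3}$ for Laplace errors, both up to logarithmic factors, and order $|\log(\varepsilon+1/n)|^{-1/2}$ for Student errors. These orders cannot be improved. Partial extensions to non-Gaussian curves and to arbitrary regression functions are given.

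*MSC:* 62G15, 62G35, 62R10

*Keywords:* Functional covariates, Honest confidence bands, Normal factors, Robustness, ROC curves

## 1. Introduction

The covariate-specific ROC curve describes how well a marker separates diseased from healthy subjects who share the same covariate value. In the induced methodology it is obtained from two regression models, one for each population, whose error distributions are left unspecified. Inácio et al. (2012) allowed the covariate to be a curve. Inácio et al. (2021) and Bianco et al. (2022) gave robust versions for real covariates. Bianco and Boente (2023) joined the two lines of work, proved consistency under the uncontaminated model, and left robust confidence regions for the ROC curve and its area as an open problem.

With a functional covariate, the main difficulty in that problem is bias. Any fit uses finitely many features of the curve, and whatever it misses ends up in the residuals. The usual remedy is to assume that the slope has a known smoothness. This assumption cannot be checked, and it sits badly with a methodology designed to avoid assumptions on the errors. We therefore ask whether the data themselves can certify that little has been missed.

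Known results suggest that they cannot. We show that the answer depends on the error distribution, which the induced methodology estimates anyway. Suppose that the covariate is Gaussian and that a slope estimator has prediction error $s$. Its residuals on new observations then have distribution
$$R=G*N(0,s^2),$$
up to a translation, where $G$ is the error distribution. Missed signal is thus a normal convolution factor of $R$. If the residuals rule out normal factors with standard deviation above $\widehat\tau$, then $s\le\widehat\tau$, whatever the slope and $G$ may be. Conversely, a normal factor of $G$ can never be told apart from signal spread over many remote principal components.

For the functional linear model with a Gaussian covariate common to both populations, this leads to three results.

First, there are bands for the ROC curve of a new subject that are valid for every sample size, slope, error distribution and pilot estimator, under a known fraction of arbitrary outliers (Theorem 1).

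Secondly, for continuous errors and vanishing contamination, these bands shrink whenever neither error distribution has a normal factor. If one of them has such a factor and the covariate has infinite rank, no valid band shrinks (Theorem 2). Inference without smoothness assumptions is therefore possible for gamma, lognormal, Weibull, uniform, Laplace, logistic and Student errors, and impossible for normal ones.

Thirdly, we find the cost of such inference for gamma, Laplace and Student errors, up to logarithmic factors in the first two cases (Theorems 3 and 4). For exponential or uniform errors and clean samples, the band has width $O_{\mathbb P}(n^{-r/(2r+1)})$ at slopes of regularity $r$, for all $r>0$ at once. Neither $r$ nor the error distribution is supplied to the procedure.

Section 2 fixes the notation and discusses earlier work. Section 3 contains the proposal and the main results. Section 4 considers non-Gaussian curves and arbitrary regression functions, and Section 5 gives some final comments. All proofs are in the Appendix.

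## 2. The ROC curve and its confidence regions

### 2.1. Definitions and basic notions

In the diseased and healthy populations, $j=D,H$, the marker satisfies
$$Y_j=\langle V_j,\beta_j\rangle+e_j, \tag{1}$$
where $V_j,\beta_j\in L^2(0,1)$ and $e_j\sim G_j$ is independent of $V_j$. The intercept and the scale are absorbed in $G_j$, which need not have moments. We use the same letter for a distribution and its distribution function. With $F_j(y|x)=G_j(y-\langle x,\beta_j\rangle)$, put
$$\mathrm{ROC}_x(p)=1-F_D\big(F_H^{-1}(1-p|x)\,\big|\,x\big),\qquad \mathrm{AUC}_x=\int_0^1\mathrm{ROC}_x(p)\,dp,$$
and let $\mathrm{YI}_x=\sup_y\{F_H(y|x)-F_D(y|x)\}$ be the Youden index.

We consider the following assumptions.

- **A1** The covariate is Gaussian, with unknown mean $m$ and covariance operator $\Gamma$, both common to the two populations.
- **A2** The two samples are independent. Sample $j$ consists of $2n$ independent observations from $(1-\varepsilon)P_j+\varepsilon Q_j$, where $P_j$ is the law of $(V_j,Y_j)$, $Q_j$ is arbitrary and $\varepsilon\in[0,1/2)$ is known.
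- **A3** $\Gamma$ has infinite rank.

Since $Q_j$ is arbitrary, $\varepsilon$ only has to be an upper bound, and outliers may affect both the curve and the marker. Assumption A3 is used only for lower bounds.

Let $V^*$ be the curve of a new, uncontaminated subject. A region computed from the data and $V^*$ is *honest* at level $1-\alpha$ if it contains its target with probability at least $1-\alpha$, for all slopes, error distributions and contaminations. The target may be the whole curve $\mathrm{ROC}_{V^*}$, the number $\mathrm{AUC}_{V^*}$, the function $F_j(\cdot|V^*)$ or the slope. Slopes are compared in the prediction seminorm, $\|b\|_\Gamma^2=\operatorname{Var}\langle V,b\rangle$.

For $\tau\ge0$, let
$$\mathcal N_\tau=\{G'*N(0,\tau^2):G'\text{ is a distribution}\},\qquad \sigma(G)=\sup\{\tau:G\in\mathcal N_\tau\}.$$
These classes decrease in $\tau$. We say that $G$ has a *normal factor* if $\sigma(G)>0$. In that case $G$ has an everywhere positive density, and its characteristic function satisfies $|\varphi_G(t)|\le e^{-ct^2}$ for some $c>0$. Each non-normal family named in the Introduction violates one of these two properties.

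Finally, $K_G(t)=\sup_y\{G(y+t)-G(y)\}$ is the concentration function, and $Z$ denotes a standard normal variable with distribution function $\Phi$.

### 2.2. Honesty and adaptation

Li (1989) showed that honest balls in nonparametric regression have radius at least of order $n^{-1/4}$ when the errors are normal with known variance. Low (1997) showed that honest intervals cannot adapt to smoothness. Baraud (2004), Nickl and van de Geer (2013) and Cai and Guo (2018) give further limits on honest inference and on assessing the accuracy of an estimator, in which knowledge of the noise level plays a central part. Positive results usually restrict the signal, through self-similarity (Giné and Nickl, 2010) or smoothness conditions, as in the functional bands of Imaizumi and Kato (2019). We restrict neither the signal nor the noise level.

Using the absence of a normal factor to achieve identification goes back to Reiersøl (1950). In deconvolution, the variance of a normal measurement error is estimated under conditions of this kind by Butucea and Matias (2005), Schwarz and Van Bellegem (2010) and Kneip et al. (2015). Delaigle and Hall (2016) use a related indecomposability condition. In those papers the condition is an assumption. Here the normal factor is the error of an estimator, and the condition affects the width of the band but never its validity. This is possible because only an upper confidence bound is needed, as in the one-sided inference of Donoho (1988).

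Our lower bounds use three known devices: hiding a dense signal in the noise (see Verzelen and Gassiat, 2018), matching two contaminated distributions (Chen et al., 2018), and randomizing a regression function (Barber, 2020). Among recent work, Compton and Schramm (2026) study point estimators that adapt to the error distribution, and Diakonikolas et al. (2026) study adaptive confidence sets under contamination.

## 3. Functional covariates

The following procedure is applied to each population separately, so we drop the index $j$. Put
$$\ell=\frac{\log(128\,n^4/\alpha)}{n},\qquad \rho=\varepsilon+2\sqrt\ell,\qquad \zeta=\varepsilon+\ell,$$
and define $u$ by $\Phi(-u)=\alpha/8$.

**Step 1.** From the first $n$ observations, compute at most $n$ pilot estimators of $\beta$ by any method. One may use, for instance, the $MM$-estimators of Boente et al. (2020) with different basis dimensions.

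**Step 2.** For each pilot $\widehat\beta$, let $F_n$ be the empirical distribution of the residuals $y_i-\langle V_i,\widehat\beta\rangle$ in the other $n$ observations. Let $\mathcal C_n$ be the set of distributions $F$ such that
$$|F(I)-F_n(I)|\le\varepsilon+4\sqrt{\ell F_n(I)}+4\ell\quad\text{for every interval }I,$$
bounded or not, and compute
$$\widehat\tau=\sup\{\tau\ge0:\mathcal C_n\cap\mathcal N_\tau\ne\emptyset\}. \tag{2}$$
Retain the pilot with the smallest $\widehat\tau$.

**Step 3.** With the retained pilot, put $\widehat F(y|x)=F_n(y-\langle x,\widehat\beta\rangle)$ and
$$w=\rho+\tfrac43(2+u)\{K_{F_n}(5\widehat\tau)+\rho\}.$$
Obtain $\widehat{\mathrm{ROC}}_x$, $\widehat{\mathrm{AUC}}_x$ and $\widehat{\mathrm{YI}}_x$ by plugging in $\widehat F_D$ and $\widehat F_H$. Set $\widehat{\mathrm{ROC}}_x(p)=0$ for $p<0$ and $\widehat{\mathrm{ROC}}_x(p)=1$ for $p\ge1$.

For fixed $\tau$, the condition in (2) is a linear feasibility problem in the unknown factor $G'$. We write $s=\|\widehat\beta-\beta\|_\Gamma$ for the error of the retained pilot and $s_0$ for the smallest error among all the pilots.

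**Theorem 1.** *Assume (1), A1 and A2. In each population there is an event $E$, of probability at least $1-\alpha/(4n)$, on which*

(a) *$s\le\widehat\tau$;*

(b) *$\sup_y|\widehat F(y|x)-F(y|x)|\le w$ for every $x$ such that $|\langle x-m,\beta-\widehat\beta\rangle|\le us$;*

(c) *$w\le C_\alpha\{K_G(\widehat\tau)+\rho\}$, where $C_\alpha$ depends only on $\alpha$.*

*Moreover, with probability at least $1-\alpha$,*
$$\widehat{\mathrm{ROC}}_{V^*}(p-w_H)-w_D\le\mathrm{ROC}_{V^*}(p)\le\widehat{\mathrm{ROC}}_{V^*}(p+w_H)+w_D\quad\text{for all }p\in(0,1), \tag{3}$$
*and the errors of $\widehat{\mathrm{AUC}}_{V^*}$ and $\widehat{\mathrm{YI}}_{V^*}$ are at most $w_D+w_H$.*

The band (3) has area at most $2(w_D+w_H)$. Our main result says that it shrinks whenever any honest band does.

**Theorem 2.** *Assume (1), A1 and A2, with fixed slopes and error distributions.*

(a) *If $\varepsilon=\varepsilon_n\to0$ and $s_0\xrightarrow{p}0$, then $\widehat\tau\xrightarrow{p}\sigma(G)$. If this holds in both populations, and $G_D$ and $G_H$ are continuous and have no normal factor, then $w_D+w_H\xrightarrow{p}0$.*

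(b) *Suppose that A3 holds and that $G_D$ or $G_H$ has a normal factor. There is $c>0$, not depending on $n$, such that every honest interval for $\mathrm{AUC}_{V^*}$ has length at least $c$ with probability at least $1-2\alpha$ under clean sampling. The same holds for the area of every honest band for $\mathrm{ROC}_{V^*}$. This is so even if $\varepsilon=0$ and the covariate law is known.*

Section 3.3 gives pilots with $s_0\xrightarrow{p}0$ for every slope and every error distribution. So, for continuous errors and under A3, the absence of normal factors is necessary and sufficient. The obstruction in (b) does not come from a difficult slope. It is present when $\beta_D=\beta_H=0$.

### 3.1. Rates of convergence

If $G$ has a bounded density, Theorem 1(c) gives $w\le C(\widehat\tau+\rho)$. It is therefore enough to study $\widehat\tau$. We say that $G$ has an *endpoint of order* $a>0$ if, for some $z_0$ and $c_1,c_2>0$,
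$$c_1t^a\le G(z_0+t)\le c_2t^a,\qquad 0\le t\le1.$$
Gamma and Weibull distributions of shape $a$ are examples. Exponential and uniform distributions have $a=1$.

**Theorem 3.** *Assume (1), A1 and A2, and fix $\delta>0$. There are constants $c,C>0$, depending only on $G$ and $\delta$, such that the following hold on $E$ whenever $s_0+\zeta\le c$.*

(a) *If $G$ has an endpoint of order $a$, then $\widehat\tau\le\max\{(1+\delta)s_0,\;C\zeta^{1/a}\}$.*

(b) *If $G$ is a Laplace distribution, then $\widehat\tau\le Ct\sqrt{\log(1/t)}$, where $t=s_0+\varepsilon^{1/2}+\ell^{1/3}$.*

(c) *If $G$ is a Student distribution, then $\widehat\tau\le C\{s_0+|\log\zeta|^{-1/2}\}$.*

Recall that $s_0\le s\le\widehat\tau$ on $E$. In case (a), if $s_0\to0$ more slowly than $\zeta^{1/a}$, it follows that $\widehat\tau/s\to1$ and $s/s_0\to1$ in probability. The bound then estimates the actual prediction error, and Step 2 selects an asymptotically best pilot.

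### 3.2. Lower bounds

The next result concerns one population. The width of a band for $F(\cdot|V^*)$ is the supremum of the difference between its upper and lower limits, and $d_{TV}$ is the total variation distance.

**Theorem 4.** *Assume (1) and A1 to A3, and fix $\beta$ and $G$. Suppose that, for some $\tau>0$ and $F\in\mathcal N_\tau$,*
$$d_{TV}(G^{\otimes2n},F^{\otimes2n})\le\alpha\qquad\text{or}\qquad d_{TV}(G,F)\le\varepsilon. \tag{4}$$
*Then the following hold for clean samples in the first case, and under a suitable contamination in the second.*

(a) *Every honest $\|\cdot\|_\Gamma$-ball for $\beta$, with any data-dependent centre, has radius at least $\tau$ with probability at least $1-2\alpha$.*

(b) *Every honest band for $F(\cdot|V^*)$ has width at least $K_F(\tau)$ with probability at least $1-3\alpha$.*

Taking $F=G$ shows that the limit $\sigma(G)$ in Theorem 2(a) is the exact optimal radius. For errors without a normal factor we obtain the following rates.

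**Corollary 1.** *Assume (1), A1 to A3 and $\varepsilon+1/n\le1/2$. Condition (4) holds, with $K_F(\tau)\ge c\tau$, for*
$$\tau=\begin{cases}c\,(\varepsilon+1/n)^{1/a}, & G\text{ gamma with shape }a,\\ c\,(\varepsilon^{1/2}+n^{-1/3}), & G\text{ Laplace},\\ c\,|\log(\varepsilon+1/n)|^{-1/2}, & G\text{ Student},\end{cases}$$
*where $c>0$ depends only on $G$ and $\alpha$.*

Thus the terms of Theorem 3 that do not involve $s_0$ are unavoidable at every slope, up to logarithmic factors in the gamma and Laplace cases.

### 3.3. A robust pilot and adaptation to the slope

Let $\mathcal V_1\subset\mathcal V_2\subset\cdots$ be subspaces of $L^2(0,1)$ with $\dim\mathcal V_d=d$ and dense union, and put $a_d=\min_{b\in\mathcal V_d}\|\beta-b\|_\Gamma$. Following the idea of minimum distance from independence (see Brown and Wegkamp, 2002), let $\widehat\beta_d$ minimize
$$T_n(b)=\sup|P_n(A\cap B)-P_n(A)P_n(B)|$$
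over $b\in\mathcal V_d$. Here $P_n$ is the empirical law of the first $n$ observations. The supremum runs over the sets $A=\{\langle V,h\rangle\le t\}$ and $B=\{Y-\langle V,b\rangle\le y\}$, with $h\in\mathcal V_d$ and $t,y\in\mathbb R$.

**Proposition 1.** *Assume (1), A1 and A2. If $\varepsilon\to0$, $d\to\infty$ and $d/n\to0$, then for every $\beta$ and $G$,*
$$\|\widehat\beta_d-\beta\|_\Gamma=O_{\mathbb P}\big(a_d+\sqrt{d/n}+\varepsilon\big).$$

**Corollary 2.** *Assume (1), A1 and A2 with $\varepsilon=0$, and use the pilots $\widehat\beta_1,\dots,\widehat\beta_n$. Suppose that $G$ has a bounded density and an endpoint of order $a\le2$. If $a_d=O(d^{-r})$ for some $r>0$, then $w=O_{\mathbb P}(n^{-r/(2r+1)})$.*

For $r>1/2$ this is faster than the $n^{-1/4}$ barrier that applies to normal errors of known variance.

## 4. Other covariates and regression models

Normality of the curves can be replaced by a known bound on the roughness of their one-dimensional marginal distributions.

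**Proposition 2.** *Assume (1) and A2. Instead of A1, suppose that the common covariate law satisfies $\mathbb E\|V\|^2<\infty$ and, for known $\kappa,\gamma>0$,*
$$|\mathbb E\,e^{i\langle V,b\rangle}|\le(1+\|b\|_\Gamma^2/\kappa)^{-\gamma/2}\quad\text{for all }b. \tag{5}$$
*Take $u=2/\sqrt\alpha$, and in (2) replace $\mathcal N_\tau$ by the set of $F$ with $|\varphi_F(t)|\le(1+\tau^2t^2/\kappa)^{-\gamma/2}$ for all $t$. Then Theorem 1 remains true. If also $\varepsilon\to0$, $s_0\xrightarrow{p}0$ and $\limsup_{t\to\infty}t^\gamma|\varphi_G(t)|=\infty$, then $\widehat\tau\xrightarrow{p}0$.*

Condition (5) holds when the standardized principal component scores are independent and each satisfies the same bound, because $\prod(1+x_k)\ge1+\sum x_k$ for $x_k\ge0$. The proposition covers, for example, Laplace scores with exponential or uniform errors.

Now let $Y=\mu(X)+e$, with $e\sim G$ independent of $X$. The function $\mu$ is only measurable, and $X$ has any non-atomic law on a Polish space. The missed signal can now have any distribution, so all factors of $G$ matter. Some restriction on $G$ is needed, since otherwise all the noise could be attributed to $\mu$. Let $\mathcal G_L$ be the set of distributions with density bounded by a known constant $L$. Call $G\in\mathcal G_L$ *$L$-indecomposable* if $G=G'*H$ with $G'\in\mathcal G_L$ forces $H$ to be a point mass.

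**Theorem 5.** *Consider this model, sampled as in A2, and require honesty over all $\mu$ and all $G\in\mathcal G_L$. Let $X^*$ be a new covariate.*

(a) *For every pilot $\widehat\mu$ computed from the first $n$ observations, there is an honest band for $F(\cdot|X^*)$. Its width tends to zero in probability if $G$ is $L$-indecomposable, $\varepsilon\to0$ and $\widehat\mu(X^*)-\mu(X^*)\xrightarrow{p}0$.*

(b) *If $G$ is not $L$-indecomposable, there are $c,\kappa>0$, depending only on $G$ and $L$, with the following property. For every $n$, every honest band has width at least $c$ with probability at least $1-\alpha/\kappa$ under clean sampling.*

Part (a) is not empty, since the density $z^2e^{-z^2/2}/\sqrt{2\pi}$ is indecomposable (Lukacs, 1970). The usual error families are decomposable, so for them the linear structure in (1) is essential.

## 5. Final comments

The bi-normal model is often regarded as a safe default for ROC analysis. With an infinite-rank Gaussian covariate and an unrestricted slope, it belongs to exactly the class of models in which the accuracy of the fitted curve cannot be assessed from the data. Outside that class, the shape of a continuous error distribution supplies the information that a smoothness assumption would otherwise have to provide.

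The results have some limits. Coverage refers to a new random curve, or to the curves described in Theorem 1(b), and not to every fixed curve. The errors must be independent of the covariate, and a bound on the contamination must be known. Sharpness in the linear model is proved only for Gaussian curves, and logarithmic gaps remain for gamma and Laplace errors. The constants in Steps 2 and 3 are conservative, the pilot of Section 3.3 is not computationally efficient, and no numerical study has been made. Heteroscedastic models, and partially linear models whose nonparametric component has known smoothness, are natural next cases.

## A. Proofs

We use the inequalities $K_G(vt)\le\lceil v\rceil K_G(t)$ and $K_{G*H}\le K_G$. For a given pilot, condition on the first half of the sample and let $R$ be the law of an uncontaminated residual. Put $D(x)=\langle x-m,\beta-\widehat\beta\rangle$, and let $G_0$ be the law of $e+\langle m,\beta-\widehat\beta\rangle$. Then
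$$R(z)=\mathbb E\,G_0(z-D(V)),\qquad F(y|x)=G_0\big(y-\langle x,\widehat\beta\rangle-D(x)\big). \tag{A.1}$$
Under A1, $R=G_0*N(0,s^2)$, where $s$ is the error of that pilot. Since $\widehat\tau$ is unchanged by a translation of the residuals, we may locate $G_0$ as we please when bounding it.

**Lemma A.1.** *There is an event $E$, of probability at least $1-\alpha/(4n)$, on which the following hold for every pilot and every interval $I$. First, $|F_n(I)-R(I)|\le\rho$ and $R\in\mathcal C_n$. Secondly, every $F\in\mathcal C_n$ satisfies*
$$|F(I)-R(I)|\le8\sqrt{\ell R(I)}+28\zeta\le\tfrac12R(I)+60\zeta. \tag{A.2}$$

**Proof.** Given the pilot, the residuals are independent with a common law $M$ such that $d_{TV}(M,R)\le\varepsilon$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $S$, they state that
$$|F_n(I)-M(I)|\le2\sqrt{\ell\max\{F_n(I),M(I)\}}$$
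for all sets $I$ in the class, except with probability at most $8S(2n)e^{-n\ell}$. For intervals $S(2n)\le4n^2$, and a union bound over the pilots gives the stated probability.

On this event $|F_n(I)-R(I)|\le\rho$ and $|\sqrt{F_n(I)}-\sqrt{M(I)}|\le2\sqrt\ell$. The latter gives $|F_n(I)-M(I)|\le4\sqrt{\ell F_n(I)}+4\ell$, so $R\in\mathcal C_n$. For $F\in\mathcal C_n$ it follows that $|F(I)-R(I)|\le2\varepsilon+8\sqrt{\ell F_n(I)}+8\ell$. Inserting $\sqrt{F_n(I)}\le\sqrt{R(I)}+\sqrt\varepsilon+2\sqrt\ell$ yields (A.2). □

**Proof of Theorem 1.** On $E$ we have $R\in\mathcal C_n\cap\mathcal N_s$, which is (a).

Part (b) is immediate if $\widehat\tau$ is $0$ or $\infty$. Otherwise, Chebyshev's inequality gives $\mathbb P(|D(V)|\le2\widehat\tau)\ge3/4$, and hence
$$\tfrac34K_G(\widehat\tau)\le K_R(5\widehat\tau)\le K_{F_n}(5\widehat\tau)+\rho.$$
If $|D(x)|\le us$, then by (A.1),
$$|G_0(z-D(x))-R(z)|\le\mathbb E\,K_G(|D(x)-D(V)|)\le\Big(1+\frac{us+s}{\widehat\tau}\Big)K_G(\widehat\tau)\le(2+u)K_G(\widehat\tau).$$
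Adding $\sup_z|F_n(z)-R(z)|\le\rho$ proves (b). Part (c) follows from $K_{F_n}(5\widehat\tau)\le5K_G(\widehat\tau)+\rho$.

The curve $V^*$ violates the condition in (b) with probability at most $2\Phi(-u)=\alpha/4$. So, with probability at least $1-\alpha$, the conclusion of (b) holds at $x=V^*$ in both populations. Then, omitting $x$,
$$\widehat F_H^{-1}(v-w_H)\le F_H^{-1}(v)\le\widehat F_H^{-1}(v+w_H),$$
which gives (3). The bound for the area follows by integrating (3), and that for the Youden index follows from its definition. □

**Proof of Theorem 2(a).** On $E$, every pilot has $\widehat\tau\ge\sigma(R)\ge\sigma(G)$.

For the converse, note that $\mathcal N_\tau$ is weakly closed. Indeed, if $G'_k*N(0,\tau^2)$ converges, then $(G'_k)$ is tight, and we may pass to the limit along a subsequence. Fix $\tau>\sigma(G)$, so that $G$ is at positive Lévy distance from $\mathcal N_\tau$. Consider the pilot with error $s_0$, and take $G_0=G$. By (A.2), the largest Lévy distance between $G$ and a member of $\mathcal C_n$ tends to zero with $s_0+\zeta$. Hence $\mathcal C_n\cap\mathcal N_\tau=\emptyset$ with probability tending to one, and then $\widehat\tau\le\tau$.

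The last assertion follows from Theorem 1(c), since $K_G(0+)=0$ for continuous $G$. □

The lower bounds rest on the following construction. Let $(\lambda_k,f_k)$ be the eigenpairs of $\Gamma$ with $\lambda_k>0$. For independent standard normal variables $\xi_k$, put
$$b_N=\frac{\tau}{\sqrt N}\sum_{k=1}^N\frac{\xi_k}{\sqrt{\lambda_k}}f_k.$$
Given $b_N$, generate clean observations by
$$Y=\langle V,\beta\rangle+\langle V-m,b_N\rangle+e',\qquad e'\sim G', \tag{A.3}$$
and outliers by $Y=\langle V,\beta\rangle+e''$, with $e''\sim H'$ and the same covariate law. For each value of $b_N$, (A.3) is an instance of (1) with slope $\beta+b_N$. Honest regions therefore keep their level after averaging over $b_N$.

**Lemma A.2.** *Assume A1 and A3, fix $n$, and put $F=G'*N(0,\tau^2)$. As $N\to\infty$, the joint law of the sample, $V^*$ and $\langle V^*-m,b_N\rangle$ converges in total variation. In the limit, the sample follows (1) with slope $\beta$ and error law $(1-\varepsilon)F+\varepsilon H'$. The last variable becomes $\tau Z$, independent of the sample and of $V^*$.*

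**Proof.** Condition on the $2n+1$ curves. The variables $\langle V_i-m,b_N\rangle$ are then jointly normal, with mean zero and covariance matrix $\tau^2S_N$. Here $S_N$ is $1/N$ times the Gram matrix of the first $N$ standardized scores of the curves. By the strong law, $S_N$ tends almost surely to the identity. The conditional law thus converges in total variation to that of independent $N(0,\tau^2)$ variables, and dominated convergence removes the conditioning. The errors and the outlier indicators are independent of all these variables, so the claim follows. □

**Proof of Theorem 2(b).** Suppose that $\sigma(G_D)>0$; the other case is symmetric. Put $\tau=\sigma(G_D)/2$ and write $G_D=G'*N(0,\tau^2)$, where $G'$ still has a normal factor. The distribution function $J$ of $e_H-e'$ is then continuous and strictly increasing.

Apply (A.3), without outliers, to the diseased population. In the limit of Lemma A.2, the data follow the true model and the target is $J(\langle V^*,\beta_D-\beta_H\rangle+\tau Z)$. Given the data and $V^*$, the target has a continuous distribution that depends only on $V^*$. Let $k_c(V^*)$ be the largest mass that this distribution gives to an interval of length $c$. Honesty implies
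$$1-\alpha\le\mathbb P(\text{length}\ge c)+\mathbb E\,k_c(V^*).$$
The last term does not depend on $n$ and tends to zero with $c$, so we may choose $c$ to make it at most $\alpha$. Finally, integrating an honest band for the ROC curve gives an honest interval for the AUC, whose length is the area of the band. □

**Proof of Theorem 3.** We work on $E$ with the pilot of smallest error, and write $s$ for $s_0$. Let $F\in\mathcal C_n\cap\mathcal N_\tau$ with $\tau>0$. It suffices to bound $\tau$.

(a) Write $F(y)=(2\pi\tau^2)^{-1/2}\int\int_{v\le0}e^{-(y+v-z)^2/(2\tau^2)}\,dv\,dG'(z)$. Then $e^{y^2/(2\tau^2)}F(y)$ is a mixture of exponential functions of $y$, so it is log-convex. Therefore
$$e^{-h^2/\tau^2}\le\frac{F(y-h)F(y+h)}{F(y)^2}\qquad\text{for all }y,h. \tag{A.4}$$
Take $G_0=G$ and $z_0=0$. After enlarging $c_2$, we have $G(t)\le c_2t_+^a$ for every $t$. We use $R(y)=\mathbb E\,G(y+sZ)$ and the bound $\mathbb E(Z-v)_+^a\le Ce^{-v^2/2}$, valid for $v\ge0$.

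Below, $v$ is chosen large first, and then $A$ is chosen large in terms of $v$. The constants $C$ and $c$ in the displays depend on neither of them.

Suppose first that $s^a\ge A\zeta$. We have
$$R(-2vs)\le Cs^ae^{-2v^2},\qquad R(0)\le Cs^a,\qquad R(-vs)\ge c_1s^a\Phi(-v-1).$$
By (A.2), for $A$ large the same bounds hold for $F$, with other constants. Taking $y=-vs$ and $h=vs$ in (A.4) gives
$$e^{-v^2s^2/\tau^2}\le\frac{Ce^{-2v^2}}{\Phi(-v-1)^2}=e^{-v^2+O(v)}.$$
For $v$ large, this implies $\tau\le(1+\delta)s$.

Suppose next that $s<t:=(A\zeta)^{1/a}$. We may assume $t\le1$. Now
$$R(-vt)\le Ct^ae^{-v^2/2},\qquad R((v+2)t)\le C(v+2)^at^a,\qquad R(t)\ge c\,t^a,$$
and these bounds again transfer to $F$. With $y=t$ and $h=(v+1)t$, the right side of (A.4) is at most $C(v+2)^ae^{-v^2/2}$, which is below $e^{-1}$ for $v$ large. Hence $\tau\le(v+1)t$, and (a) follows.

For (b) and (c), we may take $G_0=G$ to be the standard, centred member of its family. Then $G$ has a bounded density, and $\varphi_G$ is positive and decreasing on $[0,\infty)$.

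Fix a smooth even probability density $\chi$ supported on $\{1\le|v|\le2\}$, and let $\psi(z)=\int e^{ivz}\chi(v)\,dv$, which is a Schwartz function. For $\omega\ge1$,
$$\Big|\int\psi(\omega z)\,dF(z)\Big|=\Big|\int\chi(v)\varphi_F(\omega v)\,dv\Big|\le e^{-\tau^2\omega^2/2},$$
whereas $\int\psi(\omega z)\,dR(z)\ge\varphi_G(2\omega)e^{-2s^2\omega^2}$.

Put $B(z)=(F-R)(z)-(F-R)(0)$. By (A.2), $|B(z)|\le C(\sqrt{\ell|z|}+\zeta)$. Integration by parts shows that the two integrals differ by $-\int\psi'(z)B(z/\omega)\,dz$. Consequently,
$$\varphi_G(2\omega)\,e^{-2s^2\omega^2}\le e^{-\tau^2\omega^2/2}+C\big(\sqrt{\ell/\omega}+\zeta\big). \tag{A.5}$$

(b) Here $\varphi_G(\omega)=(1+\omega^2)^{-1}$. Take $\omega=1/(At)$ with $A\ge1$ and $t$ as in the statement. The left side of (A.5) is at least $cA^2t^2$, and the last term is at most $C\sqrt A\,t^2$. For $A$ large we obtain $e^{-\tau^2\omega^2/2}\ge t^2$, which is the claim.

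(c) Write $e=\sqrt W Z$, where $W=\nu/\chi^2_\nu$ is independent of $Z$. For $\omega\ge1$,
$$\varphi_G(\omega)=\mathbb E\,e^{-W\omega^2/2}\ge e^{-\omega/2}\,\mathbb P(\chi^2_\nu\ge\nu\omega)\ge ce^{-C\omega}.$$
Put $\Lambda=|\log\zeta|$ and $\omega=c'\min(\Lambda,\sqrt\Lambda/s)$. For $c'$ small, the left side of (A.5) is at least $ce^{-2C\omega-2s^2\omega^2}\ge ce^{-\Lambda/4}$, while the last term is $O(e^{-\Lambda/2})$. That term can therefore be absorbed in the left side. Taking logarithms gives $\tau^2\le4s^2+C/\omega\le C(s^2+1/\Lambda)$. □

**Proof of Theorem 4.** Write $F=G'*N(0,\tau^2)$. In the first case of (4) we use no outliers. In the second, the measure $(1-\varepsilon)(G\vee F)$ has mass at most one, so there are distributions $H,H'$ with
$$(1-\varepsilon)G+\varepsilon H=(1-\varepsilon)F+\varepsilon H'.$$
We then contaminate the true model with errors drawn from $H$. In both cases, the law of the sample in the limit of Lemma A.2 is within $\alpha$ of the true one in total variation. It is thus enough to prove the claims for that limit, with probabilities $1-\alpha$ and $1-2\alpha$.

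(a) Let the ball have centre $\widetilde\beta$ and radius $\widetilde\tau$. Under (A.3), condition on the curves, the errors, the outlier indicators and the $2n$ variables $\langle V_i-m,b_N\rangle$. This fixes $\widetilde\beta$, and leaves the projection of $(\xi_1,\dots,\xi_N)$ on some subspace of dimension $N-2n$ standard normal. A non-central chi-square is stochastically larger than a central one, so $\|\widetilde\beta-\beta-b_N\|_\Gamma^2$ is stochastically larger than $\tau^2\chi^2_{N-2n}/N$.

For $\tau'<\tau$, honesty therefore gives $\mathbb P(\widetilde\tau\ge\tau')\ge1-\alpha-o(1)$ as $N\to\infty$. Pass to the limit, and then let $\tau'\uparrow\tau$.

(b) In the limit, the target is $G'(\cdot-\langle V^*,\beta\rangle-\tau Z)$, with $Z$ independent of the band. A band of width less than $K_{G'}(\tau)$ cannot contain two translates of $G'$ that are $\tau$ or more apart. Its conditional coverage is then at most $2\Phi(1/2)-1<1/2$. By honesty, such widths have probability at most $2\alpha$. Finally, $K_{G'}\ge K_F$. □

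**Proof of Corollary 1.** We take $G$ in standard form and construct $F\in\mathcal N_\tau$ for small $\tau$.

*Gamma.* The density $g$ satisfies $|g^{(k)}(z)|\le C_k(1+1/z)^kg(z)$ for $z>0$. Let $\theta$ be a smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $g_1(z)=g(z)\theta(z/\tau)$ and fix an integer $J>a/2$. Then
$$\|g-g_1\|_1\le C\tau^a,\qquad\|g_1^{(2J)}\|_1\le C\tau^{a-2J}.$$
Define
$$p_t=\sum_{k<J}\frac{(-t/2)^k}{k!}\,g_1^{(2k)},\qquad p=p_{\tau^2}.$$
By the heat equation, the derivative of $p_t*N(0,t)$ with respect to $t$ telescopes to
$$\frac{(-t/2)^{J-1}}{2(J-1)!}\,g_1^{(2J)}*N(0,t).$$
Integrating over $0\le t\le\tau^2$ gives $\|p*N(0,\tau^2)-g_1\|_1\le C\tau^a$.

It remains to make $p$ a density. For $A\ge2$ and $z\ge A\tau$, we have $|p-g|\le C(\tau+1/A)^2g$. So $p\ge0$ there, if $A$ is a large constant. Also $p=0$ below $\tau$, and $|p|\le C\tau^{a-1}$ on $[\tau,A\tau]$. Hence $\|p_-\|_1\le C\tau^a$, while $\int p=\int g_1=1-O(\tau^a)$. Let $G'$ have density $p_+/\int p_+$. Then $F=G'*N(0,\tau^2)$ satisfies $d_{TV}(G,F)\le C\tau^a$.

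*Laplace.* Let $g(z)=e^{-|z|}/2$. Take $G'=e^{-\tau^2/2}G+(1-e^{-\tau^2/2})\delta_0$, where $\delta_0$ is the point mass at zero. For $z\ge0$,
$$e^{-\tau^2/2}\,\mathbb E\,g(z+\tau Z)-g(z)=-e^{-\tau^2/2}\,\mathbb E\sinh\{(z+\tau Z)_-\}.$$
Both this term and the contribution of the atom are bounded in absolute value by $C\tau e^{-z^2/(2\tau^2)}$. By symmetry, the density $f$ of $F=G'*N(0,\tau^2)$ satisfies $|f-g|\le C\tau e^{-z^2/(2\tau^2)}$ everywhere. Thus
$$d_{TV}(G,F)\le C\tau^2,\qquad\int(f-g)^2/g\le C\tau^3.$$
The second bound gives $d_{TV}(G^{\otimes2n},F^{\otimes2n})^2\le(1+C\tau^3)^{2n}-1$.

*Student.* With $W$ as above, let $F$ be the law of $\sqrt{\max(W,\tau^2)}\,Z$, which belongs to $\mathcal N_\tau$. Then
$$d_{TV}(G,F)\le\mathbb P(\chi_\nu^2>\nu/\tau^2)\le Ce^{-\nu/(4\tau^2)}.$$

In the gamma and Student cases we also use $d_{TV}(G^{\otimes2n},F^{\otimes2n})\le2n\,d_{TV}(G,F)$. For $c$ small, each stated value of $\tau$ then satisfies one of the two conditions in (4), together with $d_{TV}(G,F)\le1/4$. So $F$ gives mass at least $1/2$ to a fixed bounded interval, and $K_F(\tau)$ is at least a constant multiple of $\tau$. □

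**Proof of Proposition 1.** Let $T$ be the version of $T_n$ computed under the clean law. The sets involved are intersections of at most two half-spaces in $\mathbb R^{d+1}$, so they form a class of VC dimension $O(d)$. By the maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1),
$$\sup_{b\in\mathcal V_d}|T_n(b)-T(b)|=O_{\mathbb P}\big(\varepsilon+\sqrt{d/n}\big).$$

Let $\beta_d$ attain $a_d$. By normality, $Y-\langle V,\beta_d\rangle$ is independent of $(\langle V,h\rangle)_{h\in\mathcal V_d}$, so $T(\beta_d)=0$. Hence $T(\widehat\beta_d)=O_{\mathbb P}(\varepsilon+\sqrt{d/n})$.

Put $G_d=G*N(0,a_d^2)$, and let $b\in\mathcal V_d$ have $t=\|b-\beta_d\|_\Gamma>0$. Choosing $A=\{\langle V-m,b-\beta_d\rangle\le0\}$ gives
$$T(b)\ge\tfrac14\sup_y\mathbb E\{G_d(y+t|Z|)-G_d(y-t|Z|)\}\ge\tfrac18K_{G_d}(t).$$
Since $a_d\to0$, the sequence $(G_d)$ is tight. The right side is therefore at least $c\min(t,1)$, with $c$ not depending on $d$. The triangle inequality completes the proof. □

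**Proof of Corollary 2.** Proposition 1 with $d\asymp n^{1/(2r+1)}$ gives $s_0=O_{\mathbb P}(n^{-r/(2r+1)})$. By Theorems 1(c) and 3(a), $w=O_{\mathbb P}(s_0+\ell^{1/a}+\sqrt\ell)$. The last two terms are of smaller order when $a\le2$. □

**Proof of Proposition 2.** The new classes decrease in $\tau$, and they are translation invariant and weakly closed. By (A.1) and (5), $R$ belongs to the class of index $s$. The only other use of normality in Theorem 1 was the bound $\mathbb P(|D(V^*)|>us)\le\alpha/4$, which now follows from Chebyshev's inequality. Under the last hypothesis, $G$ belongs to no class with $\tau>0$, so the proof of Theorem 2(a) applies. □

**Proof of Theorem 5.** (a) Form $F_n$ and $\mathcal C_n$ from the residuals of $\widehat\mu$. For a distribution $H$, put $\Theta(H)=\mathbb E\min(1,L|D-D'|)$, where $D$ and $D'$ are independent with law $H$. Take the band centred at $F_n(\cdot-\widehat\mu(X^*))$ with half-width
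$$\rho+\frac2\alpha\sup\{\Theta(H):G'*H\in\mathcal C_n\text{ for some }G'\in\mathcal G_L\},$$
where an empty supremum is zero.

Let $H_0$ be the law of $\mu(X^*)-\widehat\mu(X^*)$ given the pilot. Then $R=G*H_0$, and $R\in\mathcal C_n$ on $E$. As in the proof of Theorem 1, the expectation over $X^*$ of $\sup_y|F(y|X^*)-R(y-\widehat\mu(X^*))|$ is at most $\Theta(H_0)$. Markov's inequality gives honesty.

By (A.2), the width tends to zero once we show that $G'_k*H_k\to G$, with $G_k'\in\mathcal G_L$, implies $\Theta(H_k)\to0$. The factors of a tight sequence of convolutions are tight after opposite translations (Parthasarathy, 1967, Theorem III.2.2). Every subsequence therefore has a further subsequence along which the translated factors converge, to $G'$ and $H$ say. Then $G=G'*H$, and $G'\in\mathcal G_L$ because this class is weakly closed. So $H$ is a point mass. Since $\Theta$ is weakly continuous and translation invariant, $\Theta(H_k)\to0$.

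(b) Write $G=G'*H$, with $G'\in\mathcal G_L$ and $H$ non-degenerate. Choose $t,\kappa>0$ such that $H([y,y+t])\le1-\kappa$ for all $y$. Split the covariate space into $N$ cells of equal probability. On each cell, add to $\mu$ an independent draw from $H$, and use errors with law $G'$.

As $N\to\infty$, the $2n+1$ covariates fall in different cells with probability tending to one. In the limit, the data follow the model with parameters $(\mu,G)$, and the target is $G'(\cdot-\mu(X^*)-D)$ with $D\sim H$ independent of the band. A band of width less than $c=K_{G'}(t)$ misses this target with conditional probability at least $\kappa$. By honesty, such widths have probability at most $\alpha/\kappa$. □
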